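# Sharp asymptotic constants for cyclic block coordinate descent with two blocks and on least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic block coordinate descent (BCD) method with stepsize $1/L_c$ on convex functions whose $p$ block gradients share the Lipschitz constant $L_c$. Using a Performance Estimation Problem (PEP), Shi and Liu claimed an error of at most about $L_cR^2/(4N)$ after $N$ cycles, where $R$ is the radius of the initial level set. We determine how much of this claim survives when $p\ge2$ is fixed and $N\to\infty$. For two blocks of unrestricted size the optimal constant is $0.29697\ldots$, which we obtain in closed form, and $1/4$ is too small for every $p\ge2$. For nonsingular least squares we find the optimal constant for every $p$, and it is below $1/4$ exactly when $p\le7$. We also show that the relaxation behind the claim has value of exact order $N^{-\gamma_p}$, with an explicit $\gamma_p<1$.

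## 1 Introduction and problem statement

We consider the problem
$$\min_{x\in\mathbb R^D}f(x)\tag{1.1}$$
under the following assumptions.

- The identity matrix is split as $[U_1,\dots,U_p]$ into $p\ge2$ blocks of equal size. We write $x^j=U_j^\top x$ and $\nabla_jf=U_j^\top\nabla f$.
- The function $f$ is convex and differentiable, and $\|\nabla_jf(x+U_jh)-\nabla_jf(x)\|\le L_c\|h\|$ for all $x,h,j$. We call this class $\mathcal F$.
- The set $X_*$ of minimizers is nonempty, and
$$R(x_0)=\sup\{\|x-x_*\|:\ f(x)\le f(x_0),\ x_*\in X_*\}$$
is positive and finite.

> **Algorithm 1 (cyclic BCD).** Set $z_0=x_0$ and $M=Np$. For $n=1,\dots,M$, let $i(n)\in\{1,\dots,p\}$ be congruent to $n$ modulo $p$, and put
> $$z_n=z_{n-1}-\tfrac1{L_c}U_{i(n)}\nabla_{i(n)}f(z_{n-1}).$$
> Output $x_N=z_M$.

Beck and Tetruashvili [3] proved
$$f(x_N)-f(x_*)\le\frac{4(1+p^3)L_cR^2(x_0)}{N+8/p}.\tag{1.2}$$
Shi and Liu [1] adapted the PEP technique of Drori and Teboulle [2] and claimed
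$$f(x_N)-f(x_*)\le\frac{pL_cR^2(x_0)}{4Np+2}.\tag{1.3}$$
Their theorem is printed with $N+1$ in the denominator, but their derivation runs $N+1$ cycles, so we use the weaker reading (1.3). It says that BCD keeps the constant $1/4$ of gradient descent for any number of blocks.

Later work computed numerical PEP bounds [4, 5, 6]. Kamri, Glineur, Hendrickx and Necoara [5] also proved the lower bound $p/(4Np+2)$ in terms of the initial distance, and noted that it conflicts with the printed theorem. That lower bound agrees with (1.3), so it leaves the constant $1/4$ standing. Sun and Hong [7] improved the dependence on $p$ in (1.2). A quadratic example of Sun and Ye [8] rules out (1.3) for large $p$. Their upper and lower bounds for quadratics match in order in $p$, but not in the constant.

The best possible bound is the value of the PEP
$$W_p(N)=\sup_{D,\ f\in\mathcal F,\ x_0}\ \frac{f(x_N)-f(x_*)}{L_cR^2(x_0)}.\tag{P}$$
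Let $W_p^{\rm LS}(N)$ be the same supremum over least squares problems with a nonsingular square matrix, the family tested in [1]. For fixed $p$ we prove three results.

1. The relaxation of (P) used in [1] has value $\Theta(N^{-\gamma_p})$ with $\gamma_p<1$ (Theorem 2.1).
2. For two blocks (Theorem 3.1),
$$\lim_{N\to\infty}NW_2(N)=C_*:=(13-9\sqrt2)\Big(\frac{5+3\sqrt2}{2}\Big)^{1-2\sqrt2/3}\approx0.29697.$$
3. For least squares (Theorem 4.1),
$$\lim_{N\to\infty}NW_p^{\rm LS}(N)=\max\Big\{\frac1{4e},\ \frac1{8e\sin^2(\pi/p)}\Big\}.$$

As usual for a PEP, the worst-case function may depend on $N$.

### 1.1 Lemmas

We normalize $L_c=1$ and, in the upper bounds, $x_*=0$ and $f(x_*)=0$. Put $g_n=\nabla f(z_n)$, $f_n=f(z_n)$ and
$$\delta_n=f_{n-1}-f_n,\qquad a_n=g_{n-1}^{i(n)},\qquad b_n=g_n^{i(n)},\qquad \xi_n=z_{n-1}^{i(n)}.$$
Thus step $n$ moves its block from $\xi_n$ to $\xi_{n+p}:=\xi_n-a_n$, and changes the gradient of that block from $a_n$ to $b_n$. Constants in $O(\cdot)$ depend only on $p$ unless stated otherwise.

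**Lemma 1.1** ([1, Lemma 1.1], [5, Lemma 2.2]). *For $f\in\mathcal F$ and all $x,y,j$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla_jf(y)-\nabla_jf(x)\|^2.$$

These inequalities are not sufficient for interpolation in $\mathcal F$ [5]. To build functions we use the interpolation theorem of Taylor, Hendrickx and Glineur [9] in a norm that couples the blocks. Write $\|x\|_S^2=x^\top Sx$.

**Lemma 1.2.** *Let $S\succ0$ have identity diagonal blocks. Suppose that finitely many triples $(z_n,g_n,f_n)$ satisfy*
$$f_n\ge f_k+\langle g_k,z_n-z_k\rangle+\tfrac12\|g_n-g_k\|_{S^{-1}}^2\quad\text{for all }n,k.\tag{1.4}$$
*Put $\hat z_n=z_n-S^{-1}g_n$ and $\hat f_n=f_n-\frac12\|g_n\|^2_{S^{-1}}$. Then*
$$f(x)=\min_{\pi\ge0,\ \sum\pi_n=1}\Big\{\sum\pi_n\hat f_n+\tfrac12\Big\|x-\sum\pi_n\hat z_n\Big\|_S^2\Big\}\tag{1.5}$$
*belongs to $\mathcal F$ and satisfies $f(z_n)=f_n$ and $\nabla f(z_n)=g_n$.*

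We need the explicit formula (1.5) to control level sets, so Appendix A gives a proof.

## 2 Relaxations of the PEP

Apply Lemma 1.1 to the pairs $(z_{n-1},z_n)$ and $(x_*,z_n)$, and retain from $R(x_0)=1$ only that $\|z_0\|\le1$. This gives Problem (P3) of [1]. In our notation, it maximizes $f_M$ over all data with $\|z_0\|\le1$, $z_n=z_{n-1}-U_{i(n)}a_n$ and, for every block $j$,
$$\delta_n\ge\langle a_n,b_n\rangle+\tfrac12\|g_n^j-g_{n-1}^j\|^2\qquad(1\le n\le M),\tag{2.1}$$
$$f_n\le\langle g_n,z_n\rangle-\tfrac12\|g_n^j\|^2\qquad(0\le n\le M).\tag{2.2}$$
Call its value $V_p(N)$. Define
$$s=\frac{\lfloor p^2/4\rfloor}{p},\qquad c=\frac{1+\sqrt{1-2s+2s^2}}{s},\qquad\gamma=\gamma_p=\frac{c^2-2}{c^2+2},\tag{2.3}$$
and put $\kappa=c^2/2-1$ and $\varphi=sc-1$. Then
$$\varphi\ge1/\sqrt2,\qquad c=1+\kappa s,\qquad\kappa\varphi=1-c+c^2/2>0,\qquad\kappa=\frac{2\gamma}{1-\gamma}.$$
In particular $0<\gamma<1$.

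**A feasible point.** We use one coordinate in each block. With $T=n+1$ and constants $K,Z$ to be chosen, set
$$g_n^j=T^{-(1+\gamma)/2}\big(c\operatorname{dist}(T-j,p\mathbb Z)-1\big),\qquad f_n=\frac{2\varphi}{1-\gamma}T^{-\gamma}+KT^{-1-\gamma},\qquad z_0^j=Z.$$
Here $a_n=-n^{-(1+\gamma)/2}$ and $b_n=(c-1)T^{-(1+\gamma)/2}$. The right side of (2.1) is therefore at most $\kappa\varphi T^{-1-\gamma}+O(T^{-2-\gamma})$, whereas
$$\delta_n\ge\kappa\varphi T^{-1-\gamma}+KT^{-2-\gamma}.$$
So (2.1) holds for all $n$ once $K$ is large. Next,
$$z_n^j=Z+\frac{2T^{(1-\gamma)/2}}{p(1-\gamma)}+O(1),\qquad\sum_jg_n^j=p\varphi T^{-(1+\gamma)/2},$$
and hence
$$\langle g_n,z_n\rangle=\frac{2\varphi}{1-\gamma}T^{-\gamma}+\big(p\varphi Z+O(1)\big)T^{-(1+\gamma)/2}.$$
So (2.2) holds for all $n$ once $Z$ is large. Dividing the vectors by $Z\sqrt p$ and the values by $pZ^2$ gives $V_p(N)=\Omega(N^{-\gamma})$.

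**A matching upper bound.** Take any feasible point with $f_M\ge0$. By (2.2), $f_0\le p/2$. By (2.1),
$$\|a_n\|^2+\|b_n\|^2\le2\delta_n,\qquad\|g_n^j-g_{n-1}^j\|^2\le4\delta_n.$$
Each $g_k^j$ differs from a nearby $a_n$ by at most $p$ increments. Consequently
$$\sum_k\|g_k\|^2=O(1),\qquad\|z_k\|=O(\sqrt{k+1}).\tag{2.4}$$
Summation by parts and (2.2) give
$$M^\gamma f_M\le f_0+\gamma\sum_{k=1}^Mk^{\gamma-1}\langle g_k,z_k\rangle-\sum_{k=1}^Mk^\gamma\delta_k.\tag{2.5}$$

We regroup both sums by blocks. Extend $g_k$ by $g_0$ for $k<0$ and by $g_M$ for $k>M$, and let $q=\lfloor p/2\rfloor$. The *window* of step $n$ consists of the $p$ vectors $g^{i(n)}_{n+u}$ with $q-p\le u<q$. Let $\bar g_n$ be their mean. Every $g_k^j$ lies in exactly one window. Appendix B gives weights $\theta_u>0$, indexed by $q-p<u<q$ and summing to one, such that
$$Q_n:=\langle a_n,b_n\rangle+\tfrac12\sum_u\theta_u\|g^{i(n)}_{n+u}-g^{i(n)}_{n+u-1}\|^2\ \ge\ \frac{\kappa}{4\varphi}\|\bar g_n-\varphi a_n\|^2.\tag{2.6}$$

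Average (2.1) at step $k$ over the blocks $j=i(k-u)$ with weights $\theta_u$. Within a window we have $|k^\gamma-n^\gamma|\le p$, so (2.4) yields
$$\sum_{k=1}^Mk^\gamma\delta_k\ge\sum_{n=1}^Mn^\gamma Q_n-O(1).$$
In the other sum of (2.5), replace $z_k^{i(n)}$ by $\xi_n$ and $k^{\gamma-1}$ by $n^{\gamma-1}$ throughout window $n$. By (2.4) and Cauchy–Schwarz, the total error is
$$O\Big(\sum_k\|g_k\|^2+\sum_{k\ge1}k^{\gamma-3/2}\|g_k\|\Big)=O(1).$$The incomplete windows at the two ends cost $O(1+M^{\gamma-1}\|z_M\|)$. Thus
$$M^\gamma f_M\le O(1+M^{\gamma-1}\|z_M\|)+\sum_{n=1}^M\big[p\gamma n^{\gamma-1}\langle\bar g_n,\xi_n\rangle-n^\gamma Q_n\big].$$

By (2.6) and completion of the square, each summand is at most
$$\frac{p\gamma\varphi}2\Big[2n^{\gamma-1}\langle a_n,\xi_n\rangle+p(1-\gamma)n^{\gamma-2}\|\xi_n\|^2\Big].$$
We have $2\langle a_n,\xi_n\rangle=\|\xi_n\|^2-\|\xi_{n+p}\|^2+\|a_n\|^2$. For $n>p$ we also have $n^{\gamma-1}-(n-p)^{\gamma-1}\le-p(1-\gamma)n^{\gamma-2}$. The sum therefore telescopes to at most
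$$O(1)-\frac{p\gamma\varphi}2M^{\gamma-1}\|z_M\|^2.$$
The negative term absorbs the term linear in $\|z_M\|$, so $M^\gamma f_M=O(1)$. We have proved the following.

**Theorem 2.1.** *For every fixed $p\ge2$ and every block size, $V_p(N)=\Theta(N^{-\gamma_p})$, with $\gamma_p$ given by (2.3) and constants depending only on $p$. In particular $\gamma_2=1/\sqrt2$, $\gamma_4=1/3$, and $p\gamma_p\to2(\sqrt2-1)$ as $p\to\infty$.*

*Remark 1.* For gradient descent this relaxation is exact [2]. With two or more blocks, no choice of multipliers in it proves an $O(1/N)$ rate. The faulty step in [1] is the restriction of the Lagrangian to rank-one matrices $w\nu^\top$. Lemma 1.2 of [1] concerns a single term $\operatorname{tr}(AX^\top BX)$, whereas the Lagrangian is a sum of such terms with different matrices $A=U_jU_j^\top$. The restriction can then raise the minimum, so it gives no dual bound.

## 3 Sharp bound of BCD with two blocks

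We return to (P) with $p=2$ and $R(x_0)=1$, and restore two facts that Section 2 discarded.

First, $\|z_n\|\le1$ for every $n$. Second, Lemma 1.1 applies to consecutive iterates in both orders, which gives
$$\delta_n\ge\tfrac12(\|a_n\|^2+\|b_n\|^2),\qquad\langle b_n,a_n-b_n\rangle\ge0.\tag{3.1}$$
For $0\le\eta\le1+\sqrt2$, the form $\frac12(\|a\|^2+\|b\|^2)-\eta\langle b,a-b\rangle$ is positive semidefinite. Evaluating it at $(a_n-v,b_n-v)$ and using (3.1), we obtain
$$\delta_n\ge\langle(1-\eta)a_n+(1+\eta)b_n,v\rangle-\|v\|^2\quad\text{for every }v.\tag{3.2}$$

**The multipliers.** Put $\beta=2\sqrt2/3$, $t_1=1/(5+3\sqrt2)$ and $t_2=1-1/\sqrt2$. Define
$$\eta(t)=\min\Big\{1+\sqrt2,\ \frac1t-1\Big\},\qquad
y(t)=\begin{cases}t,&0\le t\le t_1,\\ t_1+\frac3{\sqrt2}(t-t_1),&t_1\le t\le t_2,\\ t(2-t),&t_2\le t\le1.\end{cases}$$
Both functions are continuous, $\eta$ is constant on $[0,t_2]$, and $y(t_2)=1/2$.

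Let $\lambda$ solve $\lambda'=2\lambda/y$ with $\lambda(1)=1$. On the three intervals it equals, respectively,
$$\lambda(t_1)(t/t_1)^2,\qquad(3-2\sqrt2)(2y)^\beta,\qquad t/(2-t).$$
The last piece is the scaling limit of the multipliers of [2]. Set
$$\omega=\frac{\eta\lambda}{(1+\eta)y},\qquad\chi=\frac{\lambda}{(1+\eta)^2y^2}.$$
The functions $\lambda',\omega,\chi$ are Lipschitz on $[0,1]$, and $\lambda(0)=\lambda'(0)=\omega(0)=\omega(1)=0$.

On $(t_2,1)$ we have $\omega=(1-t)/(2-t)^2$ and $\chi=t/(2-t)^3$, so $\omega'+\chi=0$. On $(0,t_2)$,
$$\omega'+\chi=\frac\lambda{y^2}\Big(\frac32-\frac{y'}{\sqrt2}\Big),$$
which vanishes on $(t_1,t_2)$ and is positive on $(0,t_1)$. Hence
$$\omega'+\chi\ge0,\qquad\int_0^1(\omega'+\chi)\,dt=\frac{3-\sqrt2}2\cdot\frac{\lambda(t_1)}{t_1}=C_*.\tag{3.3}$$

**The upper bound.** A subscript $n$ on these functions means evaluation at $n/M$, where $M=2N$. By (1.2) and (3.1), $f_n=O(1/(n+1))$ and $\|a_n\|+\|b_n\|=O(n^{-1/2})$.

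By (3.1) we also have $\langle a_k,b_k\rangle\ge0$. Convexity then gives, for $1\le k<M$,
$$f_k\le\langle g_k,z_k\rangle\le\langle b_k,\xi_k\rangle+\langle a_{k+1},\xi_{k+1}\rangle.$$
Insert this into $f_M=\sum_{n=1}^M[(\lambda_n-\lambda_{n-1})f_{n-1}-\lambda_n\delta_n]$. Since $\lambda'$ is Lipschitz and $\lambda'(0)=0$,
$$f_M\le\sum_{n=1}^M\Big[\frac{\lambda_n'}M\langle a_n+b_n,\xi_n\rangle-\lambda_n\delta_n\Big]+O(N^{-3/2}).$$
Now use (3.2) with $\eta=\eta_n$ and $v=\xi_n/(N(1+\eta_n)y_n)$:
$$Nf_M\le\sum_{n=1}^M\Big[2\omega_n\langle a_n,\xi_n\rangle+\frac{\chi_n}N\|\xi_n\|^2\Big]+O(N^{-1/2}).$$

To sum this, note that
$$2\langle a_n,\xi_n\rangle=\|z_{n-1}\|^2-\|z_n\|^2+\|a_n\|^2,\qquad\|\xi_n\|^2+\|\xi_{n+1}\|^2=\|z_{n-1}\|^2.$$
Moreover $\sum\omega_n\|a_n\|^2=O(M^{-1}\sum n\delta_n)=O(M^{-1}\log M)$. Summation by parts and (3.3) give
$$Nf_M\le\sum_{n=1}^M\|z_{n-1}\|^2\int_{(n-1)/M}^{n/M}(\omega'+\chi)\,dt+O(N^{-1/2})\le C_*+O(N^{-1/2}).$$

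**The lower bound.** Appendix C constructs functions in $\mathcal F$ that approach this value. Their iterates first travel along a sphere around the minimizer, then spiral inward, and finally descend almost radially. The three phases correspond to the three intervals above. This gives the following theorem.

**Theorem 3.1.** *For $p=2$, every $f\in\mathcal F$ and every $N\ge1$, Algorithm 1 satisfies*
$$f(x_N)-f(x_*)\le\big(C_*+O(N^{-1/2})\big)\frac{L_cR^2(x_0)}N,$$
*with an absolute implied constant. Over blocks of unrestricted size, $C_*$ is optimal: $NW_2(N)\to C_*$. Moreover, $\liminf_NNW_p(N)\ge C_*$ for every $p\ge2$, and blocks of size two already give the lower bound $0.2969$.*

*Remark 2.* For two blocks, the leading constant $36$ in (1.2) can thus be lowered to $C_*$ and no further. Since $0.2969>1/4$, inequality (1.3) fails in dimension $2p$ for every $p\ge2$ and all large $N$.

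## 4 The least squares test problem

Let $f(x)=\frac12\|Ax-b\|^2$ with $A$ square and nonsingular. After a translation, $b=0$. Put $H=A^\top A$ and $E(x)=x^\top Hx$. The diagonal blocks satisfy $H_{jj}\preceq I$, and $R^2(x_0)=E(x_0)/\lambda_{\min}(H)$. Hence
$$\frac{f(x_N)}{R^2(x_0)}=\frac{\lambda_{\min}(H)}2\cdot\frac{E(x_N)}{E(x_0)}.\tag{4.1}$$
Let $\nu=\min\{2,\,4\sin^2(\pi/p)\}$.

Sharp estimates for a single cycle of projections involve the smaller quantity $\sin^2(\pi/(2p))$ [10]. To reach $\nu$, we close the path of residuals into a polygon and let the closing term telescope over the cycles.

**The upper bound.** Fix $0<\mu\le\min\{\lambda_{\min}(H),1/2\}$. Write $H-\mu I=B^\top B$ with $B=[B_1,\dots,B_p]$, and let $C_j=(I-B_j^\top B_j)^{1/2}$. For one cycle $x\mapsto x^+=x+d$, put
$$y_j=B_jx^j,\quad w_j=C_jx^j,\quad h_j=B_jd^j,\quad k_j=C_jd^j,\quad r=\sum_jy_j,\quad m=\sum_j\tfrac jp\,y_j.$$
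A superscript $+$ denotes the same quantity at $x^+$. Adding the decreases of the $p$ steps gives
$$E-E^+=(2-\mu)\|d\|^2-\|h\|^2\ge(1-\mu)(\|h\|^2+2\|k\|^2).\tag{4.2}$$
The update is $d^j=-\mu x^j-B_j^\top(r+\sum_{l<j}h_l)$. Taking inner products with $x^j$ and summing gives
$$E=-\sum_j\langle y_j,h_1+\dots+h_j\rangle-\langle w,k\rangle.\tag{4.3}$$

Let $(v_j)$ be the $p$-periodic sequence of mean zero with $v_j-v_{j-1}=h_j-\frac1p\sum_lh_l$. The smallest nonzero eigenvalue of the periodic second difference is $4\sin^2(\pi/p)$. This is the discrete Wirtinger inequality [11], and it gives
$$4\sin^2(\pi/p)\|v\|^2\le\sum_{j=1}^p\|v_j-v_{j-1}\|^2\le\|h\|^2.$$
We have $h_1+\dots+h_j=\frac jp(r^+-r)+v_j-v_p$. With $\Psi=\langle m,r\rangle$, identity (4.3) becomes
$$E=-\langle y,v\rangle-\langle w,k\rangle+\langle r,v_p\rangle+\langle m^+-m,r^+\rangle+\Psi-\Psi^+.$$

Since $\|y\|^2+\|w\|^2=\|x\|^2\le E/\mu$, Cauchy–Schwarz and (4.2) bound the sum of the first two terms by
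$$\sqrt{\frac{E(E-E^+)}{\nu\mu(1-\mu)}}.$$
The next two terms are $O(\sqrt{E(E-E^+)})$, because $\|r\|^2,\|r^+\|^2\le E$. By the arithmetic–geometric mean inequality, there is a number $\Lambda=(1+O(\sqrt\mu))/(\nu\mu)$, depending only on $p$ and $\mu$, such that
$$E\le\Lambda(E-E^+)+2(\Psi-\Psi^+).$$

Thus $\Phi=\Lambda E+2\Psi$ satisfies $\Phi^+\le\Phi-E$. Since $|\Psi|\le\sqrt{p/\mu}\,E$, we also have $\Phi=(1+O(\sqrt\mu))E/(\nu\mu)$. For all sufficiently small $\mu$, it follows that
$$E(x_N)\le(1+O(\sqrt\mu))\exp\!\big(-(1-O(\sqrt\mu))\nu\mu N\big)E(x_0).$$

Take $\mu=\min\{\lambda_{\min}(H),N^{-1/2}\}$. If $\mu=\lambda_{\min}(H)$, then $ue^{-u}\le1/e$ bounds (4.1) by $(1+o(1))/(2e\nu N)$. Otherwise (4.1) is at most $e^{-\Omega(\sqrt N)}$, because $\lambda_{\min}(H)\le1$. Both estimates are uniform in $H$.

**The lower bound.** For $H=I/(2N)$, the ratio (4.1) equals
$$\frac1{4N}\Big(1-\frac1{2N}\Big)^{2N}\sim\frac1{4eN}.$$

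Next take the matrix of Sun and Ye [8], $H=\mu I+(1-\mu)\mathbf 1\mathbf 1^\top$, with scalar blocks. Each new coordinate equals $-(1-\mu)$ times the sum of the preceding $p-1$ new coordinates. So $\zeta^p$ is an eigenvalue of the cycle map whenever $\zeta\ne1$ solves
$$\zeta^p=1-\mu+\mu\zeta^{p-1}.$$
The simple root $e^{2\pi i/p}$ at $\mu=0$ continues to a root with
$$|\zeta^p|^2=1-4\mu\sin^2(\pi/p)+O(\mu^2).$$
An operator norm is at least the spectral radius, so some $x_0$ has $E(x_N)\ge|\zeta^p|^{2N}E(x_0)$. With $\mu=1/(4N\sin^2(\pi/p))$, the ratio (4.1) is then at least $(1-o(1))/(8eN\sin^2(\pi/p))$. Tensoring with an identity matrix gives any block size, and we take $A=H^{1/2}$.

**Theorem 4.1.** *For every fixed $p\ge2$,*
$$\lim_{N\to\infty}NW_p^{\rm LS}(N)=\max\Big\{\frac1{4e},\ \frac1{8e\sin^2(\pi/p)}\Big\}.$$
*The same limit holds for each fixed block size. For $2\le p\le7$, inequality (1.3) holds on every nonsingular least squares problem once $N$ exceeds an absolute constant. For each $p\ge8$ and all large $N$, it fails on some such problem.*

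| $p$ | 2, 3, 4 | 5 | 6 | 7 | 8 | 20 | 100 |
|---|---|---|---|---|---|---|---|
| Optimal constant | 0.0920 | 0.1331 | 0.1839 | 0.2443 | 0.3140 | 1.879 | 46.61 |

*Remark 3.* The failure for $p\ge8$ comes from the example of [8]. The new part is the matching upper bound, which shows that this example is asymptotically extremal for every $p\ge4$. The experiment in [1] uses $p=2,5,20,100$. For large $N$, no least squares instance can violate (1.3) at the first two values, while suitable instances violate it at the last two.

## 5 Conclusion

The constant $1/4$ of gradient descent does not extend to cyclic BCD on smooth convex functions. For two blocks its sharp asymptotic replacement is $C_*\approx0.29697$. On least squares it remains valid, for large $N$, up to exactly seven blocks. The relaxation from which it was derived proves only the rate $N^{-\gamma_p}$. We have not determined the constant for general convex functions when $p\ge3$, nor whether (1.3) holds on least squares for small $N$ when $p\le7$.

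## A Proof of Lemma 1.2

Formula (1.5) is the Moreau envelope, in the norm $\|\cdot\|_S$, of a polyhedral convex function. Hence $f$ is convex and differentiable, and $\frac12\|x\|_S^2-f(x)$ is convex. Since $S$ has identity diagonal blocks, the restriction of $f$ to each block has a $1$-Lipschitz gradient. Thus $f\in\mathcal F$.

Condition (1.4) is equivalent to $\hat f_n\ge\hat f_k+\langle g_k,\hat z_n-\hat z_k\rangle$. With $\hat z=\sum\pi_n\hat z_n$, the expression minimized in (1.5) is therefore at least
$$\hat f_k+\langle g_k,\hat z-\hat z_k\rangle+\langle g_k,x-\hat z\rangle-\tfrac12\|g_k\|_{S^{-1}}^2=f_k+\langle g_k,x-z_k\rangle.$$
Equality holds at $x=z_k$ and $\pi_k=1$. So $f(z_k)=f_k$ and $\nabla f(z_k)=g_k$. ∎

## B Proof of inequality (2.6)

We omit the index $n$. Let $\Delta_u$ be the increment $g^{i(n)}_{n+u}-g^{i(n)}_{n+u-1}$ when $u\ge0$, and its negative when $u<0$. Then
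$$b=a+\Delta_0,\qquad\bar g=a+\sum_uw_u\Delta_u,$$
where $w_u=(q-u)/p$ for $u\ge0$ and $w_u=(p-q+u)/p$ for $u<0$. These weights satisfy $\sum w_u=s$ and $w_0\ge1/3$.

Put $\theta_0=(1+\kappa w_0)/c$, and $\theta_u=\kappa w_u/c$ for $u\ne0$. They sum to one because $c=1+\kappa s$. With $e_u=\Delta_u+ca$, the identity $c^2/2=1+\kappa$ gives
$$Q+\kappa\langle\bar g,a\rangle=\tfrac12\sum\theta_u\|e_u\|^2,\qquad\bar g+\varphi a=\sum w_ue_u.$$
Furthermore,
$$\sum\frac{w_u^2}{\theta_u}=\frac c\kappa\Big(s-\frac{w_0}{1+\kappa w_0}\Big)\le\frac{\varphi+1-w_0}\kappa\le\frac{2\varphi}\kappa,$$
because $1-w_0\le2/3<\varphi$. Cauchy–Schwarz now yields
$$Q+\kappa\langle\bar g,a\rangle\ge\frac\kappa{4\varphi}\|\bar g+\varphi a\|^2,$$
which is (2.6). ∎

## C Proof of the lower bounds in Theorem 3.1

**Step 1: the radial motion.** For a function $m(t)\in[0,1]$ and $\varepsilon\ge0$, put
$$\psi=(3+2\sqrt2)(1-m)(2-m)+\varepsilon.$$
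Consider the system $\dot r=-m\alpha$, $\dot\alpha=-\psi\alpha^2/r$. With $F=r\alpha$, it becomes
$$\frac{d}{dt}r^2=-2mF,\qquad\dot F=-(m+\psi)F^2/r^2.\tag{C.1}$$
For $\varepsilon=0$ we have $m+\psi=(3+2\sqrt2)(\sqrt2-m)^2$. Writing $w=y(t)/t_1$, one solution is the following.

| Interval | $m$ | $r^2$ | $F$ |
|---|---|---|---|
| $(0,t_1]$ | $0$ | $1$ | $\frac{3-2\sqrt2}{2t}$ |
| $[t_1,t_2]$ | $\frac{\sqrt2(2-\beta)(w-1)}{2-\beta+\beta w}$ | $w^{1-\beta}(2-\beta-(1-\beta)w)$ | $\frac{3(1-\beta)}{4t_1}w^{-\beta}(2-\beta+\beta w)$ |
| $[t_2,3/2]$ | $1$ | $C_*(2-t)^2$ | $C_*(2-t)$ |

The last row, and the first equation of (C.1) in the other rows, follow by differentiation. In the first two rows, the second equation follows from
$$\dot F=-\Big(\frac32-\sqrt2\Big)\frac{r^2}{y^2},\qquad(\sqrt2-m)F=\sqrt2\Big(\frac32-\sqrt2\Big)\frac{r^2}y.\tag{C.2}$$
The pieces agree at $w=1$ and $w=(5+3\sqrt2)/2$. Also $m$ is nondecreasing and $F(1)=C_*$.

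Fix $t_0\in(0,t_1)$ and keep the initial values at $t_0$. Take a small $\varepsilon>0$, and replace $m$ by a uniformly close, smooth, nondecreasing function with values in $[0,1]$. By continuous dependence, the new solution is smooth and positive on $[t_0,3/2]$, with $r\le1$ and with $F(1)$ as close to $C_*$ as desired. We fix this solution. The constants below may depend on it, but not on $N$.

**Step 2: the spiral.** In $L^2(\mathbb R)$ let $u(\theta)=(2/\pi)^{1/4}e^{-(\,\cdot\,-\theta)^2}$. Then $\langle u(\theta),u(\theta+\Delta)\rangle=e^{-\Delta^2/2}$, and $u(\theta),u'(\theta)$ are orthonormal. Define $\tau>0$ by $\sqrt2\tau^2=\psi\alpha^2$, let $\dot\theta=\sqrt2\tau/r$, and put
$$X=r\,u(\theta),\qquad G=\alpha u(\theta)-\tau u'(\theta),\qquad a=-\dot X,\qquad b=2G-a.$$
Since $a=m\alpha u-\sqrt2\tau u'$, we obtain $F=\langle G,X\rangle$, $\dot F=\langle G,\dot X\rangle$ and
$$\langle b,a-b\rangle=2\alpha^2\big[(3-2\sqrt2)\psi-(1-m)(2-m)\big]>0.\tag{C.3}$$

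Both $\alpha$ and $\psi$ are nonincreasing, so $\tau$ is nonincreasing. Since $d\alpha/d\theta=-\tau$, the function $\alpha$ is convex in $\theta$. With $\Delta=\theta(s)-\theta(t)$, it follows that
$$\begin{aligned}
B(s,t)&:=F(s)-F(t)-\langle G(t),X(s)-X(t)\rangle\\
&=r(s)\big[\alpha(s)-(\alpha(t)-\tau(t)\Delta)e^{-\Delta^2/2}\big]\\
&\ge F(s)(1-e^{-\Delta^2/2})\ \ge\ c_0(s-t)^2
\end{aligned}\tag{C.4}$$
for some $c_0>0$ and all $s,t\in[t_0,1]$.

**Step 3: the iterates.** Put $h=(1-t_0)/N$ and
$$P(t)=\big(X(t),\,X(t+h/2)\big),\qquad\Gamma(t)=\big(X(t)-X(t+h),\,h\,b(t)\big),$$
$$\phi(t)=2hF(t_0)+\int_{t_0}^t\langle\Gamma,\dot P\rangle.$$
Let $J$ exchange the two blocks. For $0\le n\le2N$ and $s_n=t_0+nh/2$, set
$$z_n=J^nP(s_n),\qquad g_n=J^n\Gamma(s_n),\qquad f_n=\phi(s_n).$$
These data obey the recursion of Algorithm 1 exactly. Their blocks lie in a finite-dimensional subspace of $L^2(\mathbb R)$, which we identify with $\mathbb R^{D/2}$.

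In the $C^1$ norm on $[t_0,1]$ we have $P=(X,X)+O(h)$ and $\Gamma=h(a,b)+O(h^2)$. Hence
$$\phi=2hF+O(h^2),\qquad\langle\Gamma,P\rangle=2hF+O(h^2).\tag{C.5}$$

**Step 4: interpolation.** By (C.3), we can fix $\varrho\in(0,1)$ and $c_1>0$ such that
$$\langle a-b,a\rangle-\frac2{1+\varrho}\|a-b\|^2\ge2c_1\quad\text{on }[t_0,1].$$
Take $S=I-\varrho J$. It is positive definite, has identity diagonal blocks and commutes with $J$. Also $\|(v,-v)\|^2_{S^{-1}}=2\|v\|^2/(1+\varrho)$. We check (1.4) for small $h$, writing $s=s_n$ and $t=s_k$.

If $n-k$ is even, then
$$f_n-f_k-\langle g_k,z_n-z_k\rangle=\int_t^s\langle\Gamma(\sigma)-\Gamma(t),\dot P(\sigma)\rangle\,d\sigma=2hB(s,t)+O(h^2(s-t)^2).$$
The gradient term in (1.4) is $O(h^2(s-t)^2)$, so (C.4) proves the inequality.

If $n-k$ is odd, the same expression acquires the additional term
$$\langle\Gamma(t),P(s)-JP(s)\rangle=\frac{h^2}2\langle a-b,a\rangle(t)+O(h^2|s-t|+h^3).$$
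The gradient term is now
$$\frac{h^2}{1+\varrho}\|a(t)-b(t)\|^2+O(h^2|s-t|+h^3).$$
So the slack in (1.4) is at least
$$c_0h(s-t)^2+c_1h^2-O(h^2|s-t|+h^3).$$
This is positive for small $h$, because $2h^2|s-t|\le\sqrt h\,(h(s-t)^2+h^2)$.

Finally, add the triple $(z_*,g_*,f_*)=(0,0,Kh^2)$. By (C.5), for a large fixed $K$ and small $h$,
$$f_n-\langle g_n,z_n\rangle+\tfrac12\|g_n\|^2_{S^{-1}}\le f_*<f_n-\tfrac12\|g_n\|^2_{S^{-1}}.$$
These are the remaining cases of (1.4).

**Step 5: the level set.** Let $f$ be the function (1.5). Since $\hat f_n>f_*$ for $0\le n\le2N$, its unique minimizer is $0$. We have $\|\hat z_n\|\le\sqrt2+O(h)$ and $f_0-f_*=O(h)$, so (1.5) gives $R(x_0)\le\sqrt2+O(\sqrt h)$. By (C.5),
$$\liminf_{N\to\infty}\frac{N(f(x_N)-f_*)}{R^2(x_0)}\ge(1-t_0)F(1).$$
The right side can be made arbitrarily close to $C_*$.

For $p>2$, add $\frac12\sum_{j>2}\|x^j\|^2$ to $f$ and start the new blocks at zero. The iterates in the first two blocks are unchanged, and $R^2(x_0)$ increases by $O(h)$.

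**Step 6: blocks of size two.** Take $t_0=10^{-4}$ and replace $u$ by $(\cos\theta,\sin\theta)$. Only (C.4) needs a new proof.

For the unperturbed solution, $\psi\alpha^2\le-\dot F$. So (C.2) and $y\ge t$ give $\dot\theta\le0.35/t$ on $[t_0,t_2]$, while $\dot\theta=0$ afterwards. The total angle is at most $0.35\ln(t_2/t_0)<2.8$, and it stays below $\pi$ after a small perturbation. Regarding $\alpha$ as a convex function of the angle, we obtain
$$B(s,t)=r(s)\int_{\theta(t)}^{\theta(s)}(\alpha''+\alpha)(\vartheta)\sin(\theta(s)-\vartheta)\,d\vartheta\ \ge\ r(s)(\min\alpha)(1-\cos\Delta).$$
This again gives $B(s,t)\ge c_0(s-t)^2$. Steps 3–5 now apply, and $(1-10^{-4})C_*>0.2969$. ∎
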